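\documentclass{article}
\usepackage{latexsym,amssymb,amsmath}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\card}[1]{|#1|}
\newcommand{\Sym}[1]{\mathrm{Sym}(#1)}
\newcommand{\Alt}[1]{\mathrm{Alt}(#1)}
\newcommand{\Wr}{\mathrm{Wr}}
\newcommand{\eF}[1]{\mathbb{F}_{#1}}
\newcommand{\cstr}{\mathcal{C}}

\newenvironment{example}{\par\vspace{1ex}\noindent\emph{Example.}}{\hspace{0.5em}$\Diamond$\par\vspace{1ex}}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hspace*{\fill}$\Diamond$\par\vspace{1ex}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{Solving Bounded Constraints in Primitive Groups of Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-constraint on a permutation group allows at most $k$ images to
each point, and is solved by finding an element of the group that uses
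only these images. Boy de la Tour and Echenim proved that in elementary
Abelian $p$-groups, for $k\geq 2$, this problem is polynomial if $k=p=2$
and NP-complete otherwise. Their hard groups have many orbits. We ask
where the border lies for primitive groups, and show that the problem is
then polynomial for $k\leq 5$ and NP-complete for $k\geq 6$. The
analysis of the algorithm uses a bound that depends on the
classification of finite simple groups. We also locate the border in
each family of wreath products $\Sym{m}\wr\Sym{\ell}$ acting on
$\ell$-tuples of $r$-subsets, with $r$ and $\ell$ fixed: NP-completeness
starts at $k=6$ if $r=1<\ell$, at $k=9$ if $r=2$ and at $k=2^r$ if
$r\geq 3$, and the problem is polynomial below these values.
\end{abstract}
keywords: symmetries, primitive groups, complexity

\section{Introduction}

A group of symmetries helps a search procedure only if the right
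symmetry can be extracted from it at the right time. Boy de la Tour and
Echenim \cite{BE} model this task by the problem \textsc{gc}: given
generators of a permutation group and a list of at most $k$ images for
each point, find an element of the group that maps every point into its
list. In elementary Abelian $p$-groups they solve it by linear algebra
when $k=p=2$, and they prove it NP-complete when $k\geq 3$, or when $k=2$
and $p\geq 3$.

On one orbit of such a group there is nothing to solve, because the
image of one point determines all the others. The difficulty comes
entirely from the way the orbits are tied together. This invites a
question: how long must the lists be for \textsc{gc} to become hard in a
group that cannot be taken apart, either into orbits or into blocks?
These groups are called \emph{primitive}.

The closest earlier results concern the automorphisms of a given graph.
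With lists of images that problem is NP-complete \cite{Lubiw}, and
Klav\'{\i}k, Knop and Zeman \cite{KKZ} place its border between lists of
size 2 and 3. Anders, Brenner and Rattan \cite{ABR} single out row-column
symmetries and actions on subsets as obstacles to another task, symmetry
breaking. The same groups are central here. We know of no earlier
determination of the border for \textsc{gc} in primitive groups.

Our answer is that five images per point can be handled in polynomial
time in all primitive groups, whereas six make the problem NP-complete.
Section \ref{sec-orbit} shows that transitivity alone is of no help and
introduces the \emph{large-base} groups. Section \ref{sec-networks}
reduces the problem to these groups and develops a branching rule whose
search tree has polynomial size. The algorithms are assembled in Section
\ref{sec-solve} and the matching hardness results are proved in Section
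\ref{sec-NPC}. Together they also give the exact border in every family
of full wreath products. For their primitive subgroups this finer
classification leaves one case open (actions on pairs with $k=7$ or $8$),
which is described in the conclusion.

\section{Definitions}

We write $[m]=\set{1,\ldots,m}$, and logarithms are in base 2. The image
of $a$ by a permutation $g$ is $a^g$, and $a^{gh}=(a^g)^h$. A group
$G\leq\Sym{A}$ is always given by generators, and $n=\card{A}$. It is
\emph{primitive} if it is transitive and preserves no partition of $A$
other than the two trivial ones. A \emph{base} is a sequence of points
fixed only by the identity of $G$. It is \emph{irredundant} if each point
is moved by the stabilizer of the preceding ones. In polynomial time one
can test membership in $G$, compute an irredundant base, and find an
element with prescribed images, in the given action or in an induced one,
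if such an element exists \cite{Seress}.

Following \cite{BE}, a \emph{$k$-constraint} is a map $\cstr:A\to 2^A$
with $\card{\cstr(a)}\leq k$ for all $a$, and a \emph{solution} is a
$g\in G$ with $a^g\in\cstr(a)$ for all $a$. Deciding the existence of a
solution is in NP, and our algorithms produce one when there is one.
Throughout, $k$ is a constant, on which the polynomials may depend.

A \emph{network} consists of finitely many variables $x$ with finite
domains $D(x)$ and, for any two distinct variables, a set of
\emph{compatible} pairs of values. The \emph{literals} $x=a$ and $y=b$,
where $x\neq y$, \emph{clash} if these values are not compatible. A
solution is an assignment without a clash. A \emph{box} is obtained by
shrinking the domains, and a \emph{cover} is a list of boxes such that
every solution lies in one of them.

A box is \emph{consistent} if no domain is empty and every value of every
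variable is compatible with some value of each other variable. Repeatedly
deleting the offending values takes polynomial time and preserves the
solutions. The box is discarded if a domain becomes empty. A box whose
domains have at most two values is an instance of 2-SAT.

\section{Constraints on a single orbit}\label{sec-orbit}

We first observe that the orbits of an elementary Abelian group can be
merged into one without making the problem easier.

\begin{example}
For $m\geq 3$ let $A$ be the set of triples $(i,j,c)$ with $i\neq j$ in
$[m]$ and $c\in\eF{3}$. A \emph{flow} is a function $\varphi$ into
$\eF{3}$ such that $\varphi(i,j)=-\varphi(j,i)$ and
$\sum_{j\neq i}\varphi(i,j)=0$. It acts on $A$ by adding $\varphi(i,j)$
to $c$. The flows form an elementary Abelian 3-group, normalized by
$\Sym{m}$ acting on the indices, and the product of these two groups is
transitive.

Given a graph on $[m]$, allow $(i,j,c)$ the images $(i,j,c\pm1)$ if $ij$
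is an edge, and only itself otherwise. The solutions are the nowhere-zero
$\eF{3}$-flows of the graph. A connected plane graph is 3-colourable iff
its dual has such a flow, and subdividing edges makes the dual simple.
Since planar 3-colourability is NP-complete \cite{GJ}, so is the problem
of 2-constraints in transitive groups.
\end{example}

We therefore turn to primitive groups. For $m\geq 5$ and $1\leq r<m/2$,
let $\Omega$ be the set of $r$-subsets of $[m]$. We denote by
$\Wr(m,r,\ell)$ the group $\Sym{m}\wr\Sym{\ell}$ acting on $\Omega^\ell$.
An element applies a permutation of $[m]$ in each coordinate and then
permutes the coordinates. This group is well known to be primitive.

\begin{definition}
A primitive group $G$ is \emph{large-base of type $(r,\ell)$} if $A$ can
be identified with some $\Omega^\ell$ so that $\Alt{m}^\ell\leq
G\leq\Wr(m,r,\ell)$. The \emph{threshold} of this type is
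\[\kappa(r,\ell)=\left\{\begin{array}{ll}
\infty & \mbox{if } r=1 \mbox{ and } \ell=1,\\
6 & \mbox{if } r=1 \mbox{ and } \ell\geq 2,\\
9 & \mbox{if } r=2,\\
2^r & \mbox{if } r\geq 3.
\end{array}\right.\]
\end{definition}

For such a group we put $N=\card{\Omega}$, so that $n=N^\ell$ and
$2^r\leq N$. In the algorithms $m$, $r$ and $\ell$ are all unbounded.
They may spend a factor $N^{O(1)}$ on each coordinate, since these
factors multiply to $n^{O(1)}$.

\section{From primitive groups to networks}\label{sec-networks}

We begin by disposing of the groups that are not large-base. In the
others we compute coordinates, which turns the unknown symmetry into
$\ell$ permutations of $[m]$. We then give two tools for determining these
permutations one at a time.

\subsection{Groups with a short base}

Liebeck \cite{Liebeck} proved that the primitive groups which are not
large-base have bases of size $O(\log n)$. Kelsey and Roney-Dougal
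\cite[Theorem 1.1]{KRD} showed that \emph{all} their irredundant bases
have size less than $5\log n$.\footnote{If $m\leq 4$ is admitted in the
definition of large-base groups, the additional groups embed in
$\Sym{4\ell}$, whose subgroup chains have length less than $8\ell$
\cite{Babai}. Their irredundant bases thus also have size $O(\log n)$,
which is all we use.} Both results depend on the classification of finite
simple groups.

\begin{lemma}\label{lem-base}
In primitive groups that are not large-base, $k$-constraints can be
solved in polynomial time.
\end{lemma}
\begin{proof}
Compute an irredundant base. The constraint leaves $k^{O(\log n)}$
choices for its image. Each is realized by at most one element of $G$,
which we compute and test.
\end{proof}

\subsection{Computing coordinates}

Reconstructions of the following kind go back to Babai, Luks and Seress
(see \cite{BLS}). We include a proof that covers all our parameters. Two
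tuples of $\Omega^\ell$ are \emph{neighbours} if they differ in one
coordinate only, and there by the exchange of a single element.

\begin{lemma}\label{lem-coord}
One can decide in polynomial time whether a primitive group is
large-base and, if so, compute an identification of $A$ with
$\Omega^\ell$.
\end{lemma}
\begin{proof}
Suppose that $G$ is large-base. Being primitive, it is transitive on the
coordinates, and as it contains $\Alt{m}^\ell$ the ordered pairs of
neighbours form one $G$-orbit. Assume that this graph is known, and fix a
vertex $o=(S_1,\ldots,S_\ell)$.

The neighbours of $o$ correspond to the triples $(i,x,y)$, where $x\in
S_i$ is replaced by $y\notin S_i$. Two of them are adjacent iff they
share $i$ and one of $x,y$. Hence the graph induced on them has one
component for each coordinate. If $r=1$ the components are cliques.
Otherwise each edge lies in a unique maximal clique, of size $m-r$ when
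$x$ is constant and of size $r<m-r$ when $y$ is. The triples can thus be
recovered up to renaming. A vertex $(T_1,\ldots,T_\ell)$ is closer to
$(i,x,y)$ than to $o$ iff $x\in S_i\setminus T_i$ and $y\in T_i\setminus
S_i$, so the distances determine its coordinates.

We attempt this construction for each of the at most $n$ orbits of $G$ on
ordered pairs, and check the result. Each generator must permute the sets
$\set{(T_1,\ldots,T_\ell)\mid x\in T_i}$, keeping together those with the
same $i$, which also expresses it as an element of $\Wr(m,r,\ell)$.
Finally, generators of $\Alt{m}^\ell$ must belong to $G$.
\end{proof}

A \emph{product problem} asks for $(u_1,\ldots,u_\ell)\in\Sym{m}^\ell$
satisfying a $k$-constraint on $\Omega^\ell$. It is \emph{signed} if the
sign of every $u_i$ is also prescribed.

\begin{lemma}\label{lem-product}
A $k$-constraint in a large-base group $G$ reduces in polynomial time to
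polynomially many signed product problems with the same $k,m,r,\ell$. If
$G\geq\Sym{m}^\ell$ then no signs are needed.
\end{lemma}
\begin{proof}
The way an element permutes the coordinates is determined by the images
of a tuple $o$ and of $\ell$ neighbours of $o$, one for each coordinate.
This leaves at most $k^{\ell+1}$ candidates. For each candidate induced
by some $h\in G$, we look for a solution $uh$ with $u\in
G\cap\Sym{m}^\ell$. The condition on $u$ is the $k$-constraint
$a\mapsto\cstr(a)^{h^{-1}}$. The group $G\cap\Sym{m}^\ell$ is a union of
cosets of $\Alt{m}^\ell$, each described by a vector of signs, and
$2^\ell\leq n$ membership tests find these vectors. This last step is
unnecessary if $G\geq\Sym{m}^\ell$.
\end{proof}

\subsection{Listing the solutions when $k<2^r$}

The count in the next proof is Natarajan's extension of the Sauer--Shelah
lemma \cite{Natarajan,HL}.

\begin{lemma}\label{lem-list}
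If $k<2^r$, the elements of $\Sym{m}$ that satisfy a $k$-constraint on
$\Omega$ can be listed in time $N^{O(1)}$.
\end{lemma}
\begin{proof}
Every singleton $\set{x}$ is a difference of two $r$-subsets, whose lists
yield a set $D(x)$ of at most $k^2$ possible images of $x$. Let $F_j$ be
the set of injections $f:[j]\to[m]$ such that $f(x)\in D(x)$ for all $x$
and $f(S)\in\cstr(S)$ for all $r$-subsets $S$ of $[j]$. We obtain $F_j$
by extending and testing the members of $F_{j-1}$, and $F_m$ is the set
of solutions. It remains to bound $\card{F_j}$.

A family of maps \emph{shatters} $S$ if there are two-element sets $E_x$,
for $x\in S$, such that every element of $\prod_{x\in S}E_x$ is the
restriction of a member. If the maps are injective then the $E_x$ are
disjoint, so $S$ has at least $2^{\card{S}}$ images. Hence $F_j$ shatters
no $r$-subset.

Any family $F\subseteq D(1)\times\cdots\times D(j)$ that shatters no
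$r$-subset has at most $\sum_{i<r}\binom{j}{i}k^{4i}$ members. This is
clear if $j=0$ or $r=0$. Otherwise let $F'$ be the set of restrictions to
$[j-1]$, and $F_{ab}$ the set of those that extend by both $a$ and $b$.
Then $\card{F}\leq\card{F'}+\sum_{a<b}\card{F_{ab}}$, and no $F_{ab}$
shatters an $(r-1)$-subset, so the bound follows by induction. Therefore
$\card{F_j}\leq rNk^{4r}=N^{O(1)}$.
\end{proof}

\subsection{Splitting the domains}

Two variables of a network are \emph{$k$-linked} if their compatible
values $a,b$ are always distinct and form at most $k$ different sets
$\set{a,b}$. When the two domains are disjoint, this just says that at
most $k$ pairs are compatible.

\begin{example}
Let $y$ have two values and $x$ three other ones. If all six pairs are
compatible, branching on $y$ leaves three values to $x$ in both branches.
If only five are, this happens in one branch at most. The variables with
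three values are then shared out between the branches, and the search
tree cannot be wide.
\end{example}

\begin{lemma}\label{lem-split}
Let $s\in\set{1,2}$, $t\geq 1$ and $k\leq 2t+s$. Let $X$ and $Y$ be sets
of at least two variables of a network, such that any distinct $x\in X$
and $y\in Y$ are $k$-linked. Then one can compute in polynomial time a
cover in each box of which
\[\card{D(y)}\leq s \mbox{ for all } y\in Y,\quad\mbox{or}\quad
  \card{D(x)}\leq t \mbox{ for all } x\in X.\]
\end{lemma}
\begin{proof}
We keep all boxes consistent, so the variables of $X\cup Y$ have at most
$2k$ values. As long as a box meets neither condition, we choose $y\in Y$
with $\card{D(y)}>s$ and branch on its value. The resulting tree has
depth at most $\card{Y}$.

Give $x\in X$ the weight $(2k)^{\card{D(x)}}$ if $\card{D(x)}>t$, and 0
otherwise. We claim that the weights of $x$ in the children of a box add
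up to at most its weight in that box. This is clear if $x=y$ or
$\card{D(x)}\leq t$. It also holds if every value of $y$ clashes with
some value of $x$, as there are at most $2k$ children.

Suppose then that some $b\in D(y)$ is compatible with all of $D(x)$. It
suffices to show that no other $b'\in D(y)$ is compatible with $t+1$
values $c_0,\ldots,c_t$ of $x$. If it were, the $c_i$ would differ from
$b$ and $b'$, and we would have $2t+2$ distinct compatible sets
$\set{c_i,b}$ and $\set{c_i,b'}$. This exceeds $k$ if $s=1$. If $s=2$
then $y$ has a third value $b''$, compatible with some $a\in D(x)$. As
$a$ is compatible with $b$, we have $a\neq b$. If $a=b'$ then $\set{a,b}$
is a further compatible set, and otherwise $\set{a,b''}$ is one. This
makes $2t+3>k$ sets, and the claim is proved.

Every inner node has total weight at least 1, and the root has total
weight at most $(2k)^{2k}\card{X}$. This bounds the number of inner nodes
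at each depth.
\end{proof}

\section{Solving constraints below the threshold}\label{sec-solve}

The tools above lead to matching problems and to networks with two or
three values per variable. We solve these first.

\subsection{Prescribing signs}

We use two known polynomial algorithms. The first decides whether a
digraph has a directed cycle of even length \cite{RST,McCuaig}; its
connection with the signs of matchings is classical \cite{VY}. The second
solves a 2-SAT formula together with a fixed number of linear equations
over $\eF{2}$ \cite[Section 5]{BGG}. Witnesses can be found by deleting
arcs or fixing variables.

\begin{lemma}\label{lem-sign}
The following problems are polynomial, with or without prescribed signs:
\begin{enumerate}
\item finding a permutation of $[m]$ that satisfies a constraint on $[m]$;
\item finding a pair of permutations of disjoint sets $V_1,V_2$ that
solves a network with variables $V_1\cup V_2$, in which equal values
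clash and the domain of each $x\in V_i$ consists of at most two elements
of $V_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Ignoring the signs, we find a solution $\pi$, if there is one, by
bipartite matching or by 2-SAT. Draw an arc $x\to y$ when $y\neq x$ and
$y^\pi$ is an allowed image of $x$. For every solution $\sigma$, the
non-trivial cycles of $\sigma\pi^{-1}$ are cycles of this digraph.

In the first problem every directed cycle $\gamma$ conversely gives a
solution $\gamma\pi$. A solution of the other sign therefore exists iff
there is an even cycle.

In the second problem the out-degrees are at most 1, so the cycles of the
digraph are disjoint, and each lies in $V_1$ or in $V_2$. Choose a point
$x$ on each even cycle. The cycle occurs in $\sigma\pi^{-1}$ iff
$x^\sigma\neq x^\pi$. Hence each prescribed sign is one linear equation
over $\eF{2}$ on the variables of the 2-SAT formula.
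\end{proof}

\subsection{Domains with three values}

This subsection is needed only for $r=2$ and $k\in\set{7,8}$. Networks in
which every pair of variables is constrained were studied by Feder and
Hell \cite{FH} and by Anand, Lee and Sharma \cite{ALS}. For three values
they give quasi-polynomial algorithms, from which we borrow the choice of
a value that clashes with many variables. A special case, 3-compatible
colouring, was proved polynomial by Cygan, Pilipczuk, Pilipczuk and
Wojtaszczyk \cite{CPPW}; their proof, like that of Lemma \ref{lem-split},
shares out a potential between branches. The argument below works along a
2-SAT refutation.

\begin{lemma}\label{lem-three}
Networks in which all domains have at most three values, and any two
variables with three values have clashing literals, can be solved in
polynomial time.
\end{lemma}
\begin{proof}
The hypothesis is inherited by boxes. Make the network consistent and
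drop the variables with one value, which now clash with nothing. Call a
variable \emph{ternary} if it has three values, and let $w$ be the number
of these. If $w=0$ we use 2-SAT. Otherwise we find in polynomial time
either a solution, or a cover whose boxes have $w_1,w_2,\ldots$ ternary
variables, where
\begin{equation}\label{eq-cover}
w_j\leq 2w/3\qquad\mbox{and}\qquad\sum_j w_j^{32}\leq w^{32}.
\end{equation}
This suffices, since the recursion on the boxes has logarithmic depth,
and at each depth at most $w^{32}$ boxes contain a ternary variable.

\emph{Chains.} For each ternary variable choose one \emph{heavy} value,
which clashes with values of at least $(w-1)/3$ other ternary variables.
All other values are \emph{light}, so every variable has exactly two
light values. We solve the box of light values by 2-SAT, and stop if it
has a solution. If not, there is a variable $x$ each of whose light
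values implies the other along a path of the implication graph
\cite{APT}.

Such a path is a \emph{chain}: a sequence of variables $x_1,\ldots,x_L$,
the light values of $x_e$ being named $p_e$ and $q_e$, such that
$x_e=q_e$ clashes with $x_{e+1}=p_{e+1}$. We thus have two chains of
linear length with $x_1=x_L=x$ and $q_1=p_L$, one for each light value
$q_1$ of $x$.

A solution $\sigma$ \emph{crosses} a non-empty interval $[i,j]$ of a
chain if $\sigma(x_i)\neq p_i$ and $\sigma(x_j)\neq q_j$. Every solution
crosses $[1,L]$ in one of the two chains. Moreover:
\begin{quote}
$(*)$ If $\sigma$ crosses $[i,j]$ and is light at $x_i$ and $x_j$, then
$j\geq i+2$ and $\sigma$ crosses $[i+1,j-1]$.
\end{quote}
Indeed, $\sigma(x_i)=q_i$ and $\sigma(x_j)=p_j$ in that case. By
induction, a solution is heavy somewhere in every interval that it
crosses.

\emph{States.} Let $U$ be the set of the $3w$ literals on ternary
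variables. Let $P_e$ and $Q_e$ be the sets of those that clash with
$x_e=p_e$ and with $x_e=q_e$ respectively. A \emph{state} $(I,R)$
consists of an interval $I$ of one chain and a set $R\subseteq U$. A
solution \emph{fits} it if it crosses $I$ and uses no literal of
$U\setminus R$. The \emph{load} of the state is the largest of the
numbers $\card{P_e\cap R}$ and $\card{Q_e\cap R}$ for $e\in I$.

For ternary $x_e$, the box $B(e,R)$ is obtained by giving $x_e$ its heavy
value, deleting the literals that clash with it, and deleting
$U\setminus R$. (If $x_e$ is not ternary there is no such box.) It has at
most $2w/3$ ternary variables. Each of them clashes with a light value of
$x_e$, so it has a literal in $(P_e\cup Q_e)\cap R$. For $e\in I$ their
number is therefore also at most twice the load of $(I,R)$.

\emph{Refinement.} Let $([i,j],R)$ be a state and $z\geq 2$ an integer.
Starting with $R'=R$, scan $e=i,\ldots,j$. Whenever $\card{Q_e\cap
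R'}>3w/z$, mark $e$ and remove $Q_e$ from $R'$. Fewer than $z$ positions
are marked.

Consider a solution $\sigma$ that fits the state. Let $j'$ be the first
marked $e$ with $\sigma(x_e)\neq q_e$, or $j$ if there is none, and let
$R_1$ be the value of $R'$ on reaching $j'$. At every earlier mark $e$ we
have $\sigma(x_e)=q_e$, so $\sigma$ uses no literal of $Q_e$. Hence
$\sigma$ fits $([i,j'],R_1)$, and $\card{Q_e\cap R_1}\leq 3w/z$ for
$i\leq e<j'$.

Now scan from $j'$ down to $i$ in the same way, starting with $R_1$ and
using $P_e,p_e$ in place of $Q_e,q_e$. This gives $i'$ and $R_2\subseteq
R_1$ such that $\sigma$ fits $([i',j'],R_2)$, and $\card{P_e\cap R_2}\leq
3w/z$ for $i'<e\leq j'$.

There are at most $z^2$ possible pairs $(i',j')$. They can be listed
without knowing $\sigma$, and each determines $R_2$. For each pair we
output $B(i',R)$ and $B(j',R)$, and we create the state
$([i'+1,j'-1],R_2)$ if its interval is not empty. Its load is at most
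$3w/z$. By $(*)$, every solution that fits the old state lies in an
output box or fits a new state.

\emph{Counting.} We start with the two states $([1,L],U)$. In round
$\nu=1,2,\ldots$ we replace all current states by their refinements with
$z=z_\nu=2^{2^\nu}$. This round considers at most $2z_1^2\cdots
z_\nu^2=z_\nu^4/8$ pairs, and outputs at most $z_\nu^4/4$ boxes. We stop
after the first round with $z_\nu>3w$. Then $z_\nu\leq 9w^2$, so the work
is polynomial. The remaining states $(I,R)$ have load 0. We complete the
cover by their boxes $B(e,R)$, $e\in I$, which have no ternary variable.

The first two rounds output fewer than $2^{16}$ boxes. For $\nu\geq 2$,
round $\nu+1$ outputs at most $z_\nu^8$ boxes, each with at most
$6w/z_\nu$ ternary variables. Since $z_2=16$,
\[\sum_j\Big(\frac{w_j}{w}\Big)^{32}\leq
2^{16}\Big(\frac23\Big)^{32}+\sum_{\nu\geq2}z_\nu^8\Big(\frac{6}{z_\nu}\Big)^{32}
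=\Big(\frac89\Big)^{16}+\sum_{\nu\geq2}\Big(\frac{1296}{z_\nu^3}\Big)^{8}<1,\]
which proves (\ref{eq-cover}).
\end{proof}

\subsection{Eliminating coordinates}

We need two operations on a product problem. To \emph{project} it on some
coordinates, complete each partial tuple in a fixed way, take the list of
the completed tuple and erase the other coordinates. The result is a
$k$-constraint, satisfied by the corresponding components of every
solution.

To \emph{fix} $u_1$, check that the proposed map is a permutation, of the
right sign if one is prescribed, and define for $a\in\Omega^{\ell-1}$
\[\cstr'(a)=\set{b\mid (S^{u_1},b)\in\cstr(S,a)\mbox{ for all }S\in\Omega}.\]
This is a $k$-constraint whose solutions are exactly the completions of
$u_1$ to a solution of $\cstr$. Any other coordinate is fixed likewise.

A $k$-constraint on a product $Y\times X$, with the two factors permuted
separately, can be read as a network. The variables are the elements of
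the disjoint union of $Y$ and $X$, their values are their images, and
$\cstr(y,x)$ is the set of compatible pairs for $y$ and $x$. Equal values
clash. Every $y\in Y$ is then $k$-linked to every $x\in X$.

\begin{lemma}\label{lem-elim}
Product problems with $k<\kappa(r,\ell)$ can be solved in time
$n^{O(1)}$. So can signed ones, except possibly when $r=2$ and
$k\in\set{7,8}$.
\end{lemma}
\begin{proof}
An \emph{elimination} replaces a problem by $N^{O(1)}$ problems, in each
of which some coordinate has been fixed, without losing any solution. The
exponent will not depend on $m,r,\ell$. At most $\ell$ successive
eliminations thus produce $n^{O(1)}$ problems in all.

\emph{Case $r\geq 3$.} Project on one coordinate and list the candidates
for it by Lemma \ref{lem-list}. This eliminates all coordinates in turn.

\emph{Case $r=2$, $k\leq 8$.} If at least two coordinates remain, project
on two of them and apply Lemma \ref{lem-split} with $(s,t)=(2,3)$. The
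domains of each box form a 2-constraint on one of these coordinates or a
3-constraint on the other. As $3<2^r$, Lemma \ref{lem-list} eliminates
that coordinate.

When one coordinate remains, consider the network with variables and
values in $[m]$, where $x=a$ and $y=b$ are compatible iff $a\neq b$ and
$\set{a,b}\in\cstr(\set{x,y})$. Its solutions are those of $\cstr$, and
any two variables are $k$-linked. We apply Lemma \ref{lem-split} with
$X=Y=[m]$ and $s=2$. If $k\leq 6$ we take $t=2$. All domains then have at
most two values, and Lemma \ref{lem-sign} applies with $V_2=\emptyset$.
If $k\leq 8$ and there are no signs we take $t=3$. Two variables with
three values have clashing literals, since they either share a value or
have nine distinct sets of values $\set{a,b}$. Hence Lemma
\ref{lem-three} applies.

\emph{Case $r=1$.} One coordinate is handled by Lemma \ref{lem-sign} for
every $k$, so we may assume $k\leq 5$. If at least three coordinates
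remain, project on the first three. Apply Lemma \ref{lem-split} with
$Y=[m]$, $X=[m]^2$ and $(s,t)=(1,2)$. Each box determines $u_1$ or gives
a 2-constraint on $(u_2,u_3)$. In the latter case, the lemma applied to
this 2-constraint with $(s,t)=(1,1)$ determines $u_2$ or $u_3$ in each
box. A coordinate is thus eliminated.

When two coordinates remain, apply Lemma \ref{lem-split} to their network
with $(s,t)=(1,2)$, and again in each box with the coordinates exchanged.
If a resulting box determines $u_1$ or $u_2$, we fix it and are left with
one coordinate. Otherwise all its domains have at most two values. Lemma
\ref{lem-sign} finishes in both cases.
\end{proof}

Lemmas \ref{lem-base}, \ref{lem-coord}, \ref{lem-product} and
\ref{lem-elim} together give the following.

\begin{theorem}\label{thm-poly}
For each $k$ there is a polynomial algorithm that solves $k$-constraints
in
\begin{enumerate}
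\item all primitive groups that are not large-base;
\item all large-base groups $G$ whose type satisfies $k<\kappa(r,\ell)$,
provided that $G\geq\Sym{m}^\ell$ when $r=2$ and $k\in\set{7,8}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For each fixed $k$, the problem \textsc{gc} is polynomial in 2-transitive
groups.
\end{corollary}
\begin{proof}
These groups are primitive. If one is large-base then any two tuples are
neighbours, so its type is $(1,1)$.
\end{proof}

\section{NP-Completeness results}\label{sec-NPC}

Fix $(r,\ell)\neq(1,1)$. Like \cite{BE}, we reduce from the NP-complete
problem of 1-satisfiability \cite{GJ}. An instance is a set $\mathcal{S}$
of \emph{clauses}, which are 3-subsets of a set $\Sigma$, and the
question is whether some $I\subseteq\Sigma$ meets every clause exactly
once.

We build the $\ell$ copies of $[m]$ from disjoint \emph{cells}. Each
$\alpha\in\Sigma$ has a variable cell $\set{\alpha}\times\eF{2}$, and if
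$r\leq 2$ each $C\in\mathcal{S}$ has a clause cell $\set{C}\times\eF{3}$.
If $r=1$, the clause cells go to the first coordinate and the variable
cells to the second. If $r\geq 2$, all these cells go to the first
coordinate. Each coordinate used so far also receives a \emph{spare} cell
of two points. Finally we add one-point cells, called \emph{fillers}, so
that every coordinate has at least $r+1$ fillers and all have the same
size $m>\max(4,2r)$.

Let $H\leq\Sym{m}^\ell$ be the group that maps every cell onto itself.
Its orbits on $\Omega^\ell$ have size at most $3\cdot2$ if $r=1$, at most
$3\cdot3$ if $r=2$, and at most $2^r$ if $r\geq3$. In each case the bound
is $\kappa(r,\ell)$.

\begin{lemma}\label{lem-cells}
If $g\in\Wr(m,r,\ell)$ satisfies $a^g\in a^H$ for all $a\in\Omega^\ell$,
then $g\in H$.
\end{lemma}
\begin{proof}
The tuples made of fillers are fixed by $g$. They include a tuple and a
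neighbour of it in each coordinate, hence $g\in\Sym{m}^\ell$. Each filler
is the difference of two fixed $r$-subsets, so it is fixed. Any other
point can be completed by fillers to a tuple $a$, and $a^g\in a^H$ then
says that the point stays in its cell.
\end{proof}

We define $\cstr_{\mathcal{S}}(a)=a^H$, except that some lists are
shortened for each clause $C=\set{\alpha_0,\alpha_1,\alpha_2}$.
\begin{itemize}
\item If $r\leq 2$, choose for each $j\in\eF{3}$ a tuple made of $(C,0)$,
$(\alpha_j,0)$ and fillers. Its images under $H$ replace these two points
by $(C,i)$ and $(\alpha_j,e)$. We keep those in which $e=1$ iff $i=j$.
\item If $r\geq3$, choose a tuple made of $(\alpha_0,0)$, $(\alpha_1,0)$,
$(\alpha_2,0)$ and fillers. We keep the three images in which exactly one
of these points is moved.
\end{itemize}
This is a $\kappa(r,\ell)$-constraint. As $r$ and $\ell$ are fixed, it
can be computed in polynomial time, and so can generators of
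$\Wr(m,r,\ell)$.

\begin{lemma}\label{lem-red}
Let $\Alt{m}^\ell\leq G\leq\Wr(m,r,\ell)$. Then $\mathcal{S}$ is
1-satisfiable iff $\cstr_{\mathcal{S}}$ has a solution in $G$.
\end{lemma}
\begin{proof}
Suppose that $I$ meets every clause once. Swap the two points in the cell
of each $\alpha\in I$. If $r\leq 2$, translate the cell of each clause
$C$ by the index $i$ with $C\cap I=\set{\alpha_i}$. This element of $H$
satisfies the shortened lists. These do not involve the spare cells,
which can therefore be used to make every coordinate even. The result
lies in $G$.

Conversely, a solution lies in $H$ by Lemma \ref{lem-cells}. Let $I$ be
the set of the $\alpha$ whose two points it swaps. If $r\leq 2$ and
$(C,0)$ is mapped to $(C,i)$, the three shortened lists of $C$ give
$C\cap I=\set{\alpha_i}$. If $r\geq3$, the shortened list of $C$ says
directly that $\card{C\cap I}=1$.
\end{proof}

\begin{theorem}\label{thm-wreath}
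Fix $r$, $\ell$ and $k$. The problem of $k$-constraints in the groups
$\Wr(m,r,\ell)$ is polynomial if $k<\kappa(r,\ell)$ and NP-complete
otherwise.
\end{theorem}

This follows from Theorem \ref{thm-poly} and Lemma \ref{lem-red}. We can
now answer the question of the introduction.

\begin{theorem}
The problem of $k$-constraints in primitive groups is polynomial if
$k\leq5$ and NP-complete if $k\geq 6$.
\end{theorem}
\begin{proof}
All thresholds are at least 6, so Theorem \ref{thm-poly} covers every
primitive group when $k\leq 5$. For $k\geq6$, apply Theorem
\ref{thm-wreath} to the primitive groups $\Wr(m,1,2)$.
\end{proof}

\section{Conclusion and perspectives}

Two images per point make \textsc{gc} hard in transitive groups, but six
are needed in primitive ones, unless $\mathrm{P}=\mathrm{NP}$. At $k=6$
the only primitive groups that escape Theorem \ref{thm-poly} are those of
type $(1,\ell)$ with $\ell\geq2$, the simplest being the symmetries of a
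square matrix of variables. The solutions built in the reduction combine
an elementary Abelian 3-group on the rows with an elementary Abelian
2-group on the columns. The threshold $6=3\cdot2$ thus comes from placing
two groups of the kind studied in \cite{BE} across each other. The
thresholds are not monotone in $r$, since hardness starts at 9 for pairs
and at 8 for triples.

One case of the classification by types remains open: $r=2$ and
$k\in\set{7,8}$, in groups that do not contain $\Sym{m}^\ell$. By the
proof of Lemma \ref{lem-elim} it comes down to $\Alt{m}$ acting on pairs.
The algorithm of Lemma \ref{lem-three} does not settle it, because the
box of light values may have solutions that all have the wrong sign, and
there is then no refutation to work along. It would also be useful to
lower the degrees of the polynomials, which we have not tried to
optimize.

\end{document}
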